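# The recovery threshold of logistic entropy clustering

Claude

*Autonomous unpublished manuscript*

Logistic entropy clustering selects, in a Euclidean ball of radius $R$, the linear classifier that is most confident on unlabelled data. We determine how weak a separation it can find. For $n$ observations of a Gaussian mixture with means $\pm a\in\mathbb R^d$, where $1\ll d\ll n$, we compute the exact limit of the correlation between the global minimizer and $a$. For every $R\le10$, this correlation becomes positive at $n=d/\|a\|_2^4$, which is the information-theoretic threshold. The asymptotic variance of the estimator would suggest a larger threshold, by a factor exceeding $45$ at $R=10$. Optimality is lost for every $R\ge16$, by a factor asymptotic to an explicit constant times $R/\log R$. The proofs identify the empirical entropy with a spherical spin glass, whose ground state can be analysed because the logistic entropy is a scale mixture of Gaussian functions.

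## 1 Introduction

Discriminative clustering fits the conditional law of the labels and leaves the law of the data unspecified. With two clusters, a standard choice is the logistic model, in which a point $x$ receives the first label with probability $e^{\beta^tx}/(1+e^{\beta^tx})$. Since no label is observed, $\beta$ is chosen in a ball of radius $R$ so as to minimize the average entropy of the predicted labels. Criteria of this kind are common in semi-supervised and unsupervised learning [11, 12].

Their statistical study was initiated by Genetay, Saumard and Coulaud [10], for a mixture of two isotropic Gaussians with means $\pm a$. They showed that the population entropy is minimized along $a$, for every $a\neq0$ and every $R$. For $R\approx1.274$ and $\|a\|_2\ge2R$, they proved that it is locally convex and deduced fast rates, also under sparsity.

The first of these results suggests a question. *If the population entropy sees every separation, at which separation does the empirical entropy begin to see it, and does the radius matter?* No estimator can correlate with an unstructured $a$ when $n<d/\|a\|_2^4$, and principal component analysis (PCA) does so above this threshold [2, 3, 19]. One would expect the entropy to do worse. For small $a$, its classical asymptotic variance is that of PCA multiplied by a factor $V>1$, which grows like $R^3$. Extrapolating this variance gives the threshold $n=Vd/\|a\|_2^4$.

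We show that the true threshold is exactly $d/\|a\|_2^4$ as long as $V\le64$, which covers all $R\le10$. For large radii it is multiplied by a factor of order $R/\log R$. We also obtain the whole limiting correlation curve, and the exact point where the classical formula stops being valid.

Exact asymptotics for non-convex empirical risk minimizers are known under a stability condition, or when the landscape trivializes [16, 23]. The threshold studied here lies outside that regime, in a phase with replica symmetry breaking. For such phases, [13, 17, 18] describe what efficient algorithms achieve, and [17] conjectures a Parisi formula for the global optimum on pure noise at fixed $n/d$. We treat the global minimizer, assuming that $n/d\to\infty$, however slowly. To our knowledge, no sharp threshold or exact error was known for entropy clustering.

Several of our tools are borrowed. We use the ground state formula of Chen and Sen [7] and Jagannath and Tobasco [14]. The reduction to a spin glass is a Lindeberg argument [5], in the spirit of the treatment of graphs of large degree in [9]. Trading a quadratic signal for an external field is classical [6, 8]; see [1, 4] for other spiked spherical models. The idea that replica symmetry breaking can pin a threshold at its spectral value goes back to Toulouse [21], and appears in [15] as a prediction for synchronization. The main work here is to decide when this happens for the entropy.

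## 2 Notations and definitions

Let $X=\varepsilon Z$, where $Z\sim\mathcal N(a,I_d)$ and $\varepsilon$ is an independent uniform sign. We observe independent copies $X^{(1)},\dots,X^{(n)}$ of $X$, and set $u_0=a/\|a\|_2$. The logistic entropy and the logistic density are
$$\rho(t)=\log(1+e^t)-\frac{te^t}{1+e^t},\qquad w(t)=\frac1{4\cosh^2(t/2)}.$$
Both are even, and $\rho'(t)=-tw(t)$. As in [10], we write $\alpha=\rho''$. The risk and the empirical risk are $\mathcal R(\beta)=\mathbb E\rho(\beta^tX)$ and $\hat{\mathcal R}_n(\beta)=n^{-1}\sum_i\rho(\beta^tX^{(i)})$. We study any measurable choice of
$$\hat\beta\in\operatorname*{arg\,min}_{\|\beta\|_2\le R}\hat{\mathcal R}_n(\beta).$$
Since $\rho$ is strictly decreasing in $|t|$, almost surely $\hat\beta=R\hat u$ for a unit vector $\hat u$. The radius is fixed, and limits are taken along any sequence such that
$$d\to\infty,\qquad d/n\to0,\qquad \|a\|_2^2\sqrt{n/d}\to\theta\in(0,\infty).\tag{1}$$

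Let $N,N_q$ be jointly Gaussian standard variables with correlation $q$. Set $f(t)=\rho(Rt)$ and
$$\kappa=-\mathbb Ef''(N)=R^2\,\mathbb E[N^2w(RN)]>0,\qquad \xi(q)=\kappa^{-2}\operatorname{Cov}\big(f(N),f(N_q)\big).$$
The Hermite expansion shows that $\xi$ is a power series in $q^2$ with nonnegative coefficients. It also gives $\xi^{(k)}(q)=\kappa^{-2}\mathbb E[f^{(k)}(N)f^{(k)}(N_q)]$ for $k\ge1$ and $|q|\le1$. In particular $\xi(0)=\xi'(0)=0$, $\xi''(0)=1$, and
$$\xi''(q)=\frac{\mathbb E[\alpha(RN)\alpha(RN_q)]}{(\mathbb E\alpha(RN))^2},\qquad V:=\xi'(1)=\frac{\mathbb E[N^2w(RN)^2]}{(\mathbb E[N^2w(RN)])^2}.\tag{2}$$
For small $a$, the sandwich formula assigns the variance $V/(n\|a\|_2^4)$ to each coordinate of $\hat u$ orthogonal to $u_0$. We call the resulting guess $(\hat u^tu_0)^2\approx1-V/\theta^2$ the *classical prediction*.

Finally, $\mathcal C$ is the set of continuous, concave, nonincreasing and strictly positive functions on $[0,1]$. For $\phi\in\mathcal C$,
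$$\mathcal P(\phi)=\frac12\int_0^1\Big(\xi''(q)\phi(q)+\frac1{\phi(q)}\Big)dq.$$

## 3 Minimising the limiting functional

We first define the quantities that will describe the estimator.

**Proposition 1.** *The functional $\mathcal P$ has a unique minimizer $\phi_0$ on $\mathcal C$. For each $\theta>0$, it has a unique minimizer $\psi_\theta$ under the constraint $\phi(0)\le1/\theta$. Set*
$$\theta_c=\frac1{\phi_0(0)},\qquad\Psi(\theta)=\mathcal P(\psi_\theta),\qquad m(\theta)=\frac1{\theta^2}\Big(\int_0^1\psi_\theta^{-2}-V\Big).$$
*Then $m(\theta)=0$ for $\theta\le\theta_c$, $m(\theta)>0$ for $\theta>\theta_c$, and $\Psi$ is differentiable with $\Psi'=m/2$.*

Section 4 shows that $m(\theta)$ is the limiting squared correlation, so that $\theta_c$ is the recovery threshold. The next theorem describes its dependence on the radius.

**Theorem 2.**

*(i) If $V\le64$, and in particular if $R\le10$, then $\theta_c=1$.*

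*(ii) If $R\ge16$, then $\theta_c>1$.*

*(iii) As $R\to\infty$,*
$$\theta_c^2\sim\frac{AR}{2\log R},\qquad A=\frac{9\sqrt{2\pi}}{\pi^4}\Big(4\zeta(3)-\frac{\pi^2}3\Big)=0.3516\ldots$$

The classical prediction puts the threshold at $\theta^2=V$, and $V>45$ when $R=10$ (Lemma 13). The following result shows where that prediction fails and what replaces it.

**Theorem 3.**

*(i) For every $R$, we have $m(\theta)\ge1-V/\theta^2$, with equality if and only if $\theta^2\ge\xi''(1)$.*

*(ii) If $V\le64$, there is $\theta_1>1$ such that, for all $\theta\le\theta_1$,*
$$m(\theta)=\int_0^1\Big(1-\frac{\xi''(q)}{\theta^2}\Big)_+dq.\tag{3}$$
*In particular $m(\theta)\sim\frac23\sqrt{2/\xi^{(4)}(0)}\,(\theta^2-1)^{3/2}$ as $\theta\downarrow1$.*

*(iii) If $R\le1.3$, then (3) holds for all $\theta>0$.*

The classical prediction is thus exact down to $\theta^2=\xi''(1)$, and strictly pessimistic below. Part (iii) covers the radius used in [10], for which the whole curve is an explicit functional of $\alpha$. A quadratic loss would have $\xi''\equiv1$, and (3) would become the PCA curve $(1-\theta^{-2})_+$. Where (3) holds, the entropy has the same threshold as PCA, but its correlation is smaller and grows with exponent $3/2$ instead of $1$.

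## 4 The recovery threshold in high dimension

**Theorem 4.** *Fix $R>0$. Under (1), in probability,*
$$(\hat u^tu_0)^2\longrightarrow m(\theta),\qquad \sqrt{\frac nd}\,\Big(\mathbb E\rho(RN)-\hat{\mathcal R}_n(\hat\beta)\Big)\longrightarrow\kappa\Psi(\theta).$$

Up to exchanging the labels, the rule $\operatorname{sign}(\hat\beta^tx)$ therefore disagrees with the Bayes rule $\operatorname{sign}(a^tx)$ on a fraction $\pi^{-1}\arccos\sqrt{m(\theta)}+o_P(1)$ of the population. No rate is imposed in (1). Hence the theorem also applies when $n$ is proportional to $d$, up to an error that vanishes as $n/d$ grows.

For comparison, we recall the standard impossibility result (see [3]). We include its short proof for the regime (1).

**Proposition 5.** *Assume (1) with $\theta<1$, and let $u_0$ be uniform on the sphere. Then every unit-norm estimator $\tilde u$ satisfies $\mathbb E(\tilde u^tu_0)^2\to0$.*

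Combining these statements gives the answer to our question.

**Corollary 6.** *Assume (1). For $R\le10$, the minimum entropy estimator has positive limiting correlation with $a$ if and only if $\lim n\|a\|_2^4/d>1$, and no estimator has a smaller threshold. For $R\ge16$, its threshold is strictly larger. As $R\to\infty$, the sample size it needs exceeds the optimal one by the factor $(1+o(1))AR/(2\log R)$.*

Our arguments do not decide the radii between $10$ and $16$, and do not give the exact threshold at a fixed ratio $n/d$. They concern the unpenalized global minimizer, and do not address its computation.

## 5 Proofs

For $y\ge0$, set
$$\mathcal G(y)=\inf_{\phi\in\mathcal C}\Big\{\mathcal P(\phi)+\frac y2\phi(0)\Big\}.$$
For $\phi\in\mathcal C$, let $\mu_\phi$ be the measure on $[0,1)$ with $\mu_\phi[0,q]=-\phi'(q+)$, and let
$$\Delta_\phi(s)=\int_s^1(q-s)\big(\phi(q)^{-2}-\xi''(q)\big)dq.$$
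Thus $\Delta_\phi''=\phi^{-2}-\xi''$ and $\Delta_\phi(1)=\Delta_\phi'(1)=0$. For $z\ge1$ and $b=1-1/z$, define
$$\Lambda(z)=\int_0^1\frac{(1-s)\,ds}{(1-bs)^2}=\sum_{k\ge0}\frac{b^k}{k+2}=\frac{\log z-b}{b^2},\qquad J(z)=\frac{z^{2/3}}{1+z^{1/3}}.$$
The function $\Lambda$ increases from $\Lambda(1)=1/2$, and $\Lambda(z)\sim\log z$ at infinity. Finally, for unit vectors $u$, set
$$S_n(u)=\frac1\kappa\sqrt{\frac nd}\big(\mathcal R(Ru)-\hat{\mathcal R}_n(Ru)\big),\qquad M_n(\vartheta)=\max_u\Big\{S_n(u)+\frac\vartheta2(u^tu_0)^2\Big\}.$$

### 5.1 Proofs of the main results

**Proof of Proposition 1.** By Lemma 7, $\mathcal G(y)$ is attained at a unique $\phi_y$, and $\phi_y(0)$ is continuous in $y$. The function $\mathcal G$ is concave, and testing constants gives $\mathcal G(y)\le\sqrt{V+y}$. From
$$\tfrac12(y'-y)\phi_{y'}(0)\le\mathcal G(y')-\mathcal G(y)\le\tfrac12(y'-y)\phi_y(0)$$
we get $\mathcal G'(y)=\phi_y(0)/2$.

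Hence $\mathcal G(y)-y/(2\theta)$ has a maximizer $y\ge0$. Any maximizer satisfies $\phi_y(0)\le1/\theta$, with equality if $y>0$. For $\phi\in\mathcal C$ with $\phi(0)\le1/\theta$, it follows that
$$\mathcal P(\phi)\ge\mathcal G(y)-\frac y{2\theta}=\mathcal P(\phi_y).$$
So $\psi_\theta=\phi_y$ solves the constrained problem, uniquely by strict convexity. The first condition in (6) then gives $y=\theta^2m(\theta)$. We have shown that
$$\Psi(\theta)=\max_{y\ge0}\Big\{\mathcal G(y)-\frac y{2\theta}\Big\},\quad\text{with unique maximizer } y_\theta=\theta^2m(\theta).\tag{4}$$

By concavity, $y_\theta=0$ if and only if $\phi_0(0)\le1/\theta$, that is, $\theta\le\theta_c$. Being unique and locally bounded, $y_\theta$ is continuous in $\theta$. The envelope theorem gives $\Psi'(\theta)=y_\theta/(2\theta^2)$. ∎

**Proof of Theorem 2.** Write $T=\theta_c^2$. By Lemma 8, $T\ge1$.

(i) Let $V\le64$, and suppose that alternative (b) of Lemma 8 holds. Then $z=\xi'(r)/r$ belongs to $(1,64]$. Lemmas 11 and 12 give
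$$\frac{\xi(r)}{r^2}=T\Lambda(z/T)\ge\Lambda(z)>J(z)\ge\frac{\xi(r)}{r^2},$$
which is absurd. So alternative (a) holds, and $T=1$.

By Lemma 13, $V\le27$ for $R\le2$, and $V\le R^3e^{14/R^2}/20$ for all $R$. The latter bound first decreases and then increases in $R$. It is below $14$ at $R=2$ and below $58$ at $R=10$. Hence $V\le64$ for $R\le10$.

(ii) For $R\ge16$, Lemma 13 gives $\xi(1)\ge0.348R-1$ and $V\le0.053R^3$. As $0.053R^3\ge217$, the closed form of $\Lambda$ yields
$$\Lambda(V)\le1.011\big(\log(0.053R^3)-0.995\big).$$
At $R=16$, the right-hand side is below $4.44$, whereas $0.348R-1>4.56$. The difference increases with $R$. Thus $\xi(1)>\Lambda(V)$, and (7) excludes $T=1$.

(iii) By Lemma 13, $\xi(1)\sim AR$ and $V\asymp R^3$. Inequality (7) first gives $T\ge\xi(1)/\Lambda(V)\gtrsim R/\log R$. Then $V/T\lesssim R^2\log R$, and a second use of (7) gives $T\ge(1+o(1))AR/(2\log R)$.

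In particular alternative (b) holds for large $R$. Put $x=\xi(r)/r^2\le\xi(1)$ and $z=\xi'(r)/r$. We have $x=T\Lambda(z/T)\ge T/2$ and, by Lemma 11, $x\le J(z)\le z^{1/3}$. Hence $z/T\ge T^2/8$, and
$$\xi(1)\ge T\Lambda(T^2/8)\ge(2+o(1))\,T\log R.$$
This is the matching upper bound. ∎

**Proof of Theorem 3.** Every admissible function is at most $1/\theta$. Under this bound alone, the integrand of $\mathcal P$ is minimized pointwise by
$$\bar\psi=\min\big(1/\theta,(\xi'')^{-1/2}\big).$$
So $\psi_\theta=\bar\psi$ whenever $\bar\psi$ is concave, and (3) then follows from $V=\int_0^1\xi''$. With Lemma 14, this proves (iii).

(i) The bound $\psi_\theta\le1/\theta$ gives the inequality, with equality if and only if $\psi_\theta\equiv1/\theta$. This is the case when $\theta^2\ge\xi''(1)$, since $\bar\psi\equiv1/\theta$ there. Conversely, let $\psi_\theta\equiv1/\theta$. By (6), $\Delta_{\psi_\theta}$ is nonnegative. It vanishes at $1$ together with its derivative, so $\theta^2-\xi''(1)=\Delta_{\psi_\theta}''(1)\ge0$.

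(ii) Both sides of (3) vanish for $\theta\le1$. We saw in the proof of Theorem 2 that alternative (a) of Lemma 8 holds, on some interval $[0,r_0]$. Let $\theta^2=\xi''(q_0)$ with $0<q_0\le r_0$, and set
$$\phi=\min(1/\theta,\phi_0),\qquad y=\int_0^{q_0}(\theta^2-\xi'').$$
We check the conditions (6). First, $\int\phi^{-2}=V+y$. Next, $\Delta_\phi=\Delta_{\phi_0}\ge0$ on $[q_0,1]$. On $[0,q_0]$, the function $\Delta_\phi$ is convex and vanishes at $q_0$ with its derivative, so it is nonnegative. Finally, $\mu_\phi$ is carried by the zeros of $\Delta_{\phi_0}$ in $[q_0,1)$.

Hence $\phi=\phi_y$, so $\mathcal G'(y)=1/(2\theta)$ and $y=y_\theta$ in (4). This is (3), with $\theta_1^2=\xi''(r_0)$. The behaviour as $\theta\downarrow1$ follows from $\xi''(q)=1+\xi^{(4)}(0)q^2/2+o(q^2)$, where $\xi^{(4)}(0)>0$ by Lemma 11. ∎

**Proof of Theorem 4.** The function $s\mapsto\mathbb Ef(s+N)$ is even and has a bounded fourth derivative. Hence
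$$\mathcal R(Ru)=\mathbb Ef(N)-\frac\kappa2(u^ta)^2+O(\|a\|_2^4).$$
Under (1) we obtain, uniformly over unit vectors and with a deterministic error,
$$\frac1\kappa\sqrt{\frac nd}\big(\mathbb Ef(N)-\hat{\mathcal R}_n(Ru)\big)=S_n(u)+\frac\theta2(u^tu_0)^2+o(1).\tag{5}$$
Lemma 10 then gives the limit of the minimal entropy. Since $\hat u$ maximizes the left-hand side of (5), we also have, for $|t|<\theta$,
$$\frac t2(\hat u^tu_0)^2\le M_n(\theta+t)-M_n(\theta)+o(1)=\Psi(\theta+t)-\Psi(\theta)+o_P(1).$$
Take $t$ of both signs, let $t\to0$, and use $\Psi'=m/2$. ∎

**Proof of Proposition 5.** Let $L_u$ be the likelihood ratio of the sample with direction $u$ to the sample with $a=0$, and let $\mathbb E_0$ refer to the latter. With $\theta_n=\|a\|_2^2\sqrt{n/d}$,
$$\mathbb E_0[L_uL_v]=\cosh^n(\|a\|_2^2\,u^tv)\le e^{\theta_n^2d(u^tv)^2/2}.$$
For independent uniform $u$ and $v$, the even moments of $\sqrt d\,u^tv$ are at most those of $N$. By the Cauchy–Schwarz inequality,
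$$\mathbb E(\tilde u^tu_0)^2=\mathbb E_0\big\langle\tilde u\tilde u^t,\mathbb E_u[L_uuu^t]\big\rangle\le\Big(\mathbb E\big[(u^tv)^2e^{\theta_n^2d(u^tv)^2/2}\big]\Big)^{1/2}\le\frac{(1-\theta_n^2)^{-3/4}}{\sqrt d}.\qquad∎$$

### 5.2 Auxiliary results

The optimality conditions below are those of [7, Theorem 2]. That paper assumes exponentially decaying coefficients for $\xi$, so we give a proof.

**Lemma 7.** *For $y\ge0$, the infimum $\mathcal G(y)$ is attained at a unique $\phi_y\in\mathcal C$, and $y\mapsto\phi_y(0)$ is continuous. A function $\phi\in\mathcal C$ equals $\phi_y$ if and only if*
$$\int_0^1\phi^{-2}=V+y,\qquad\Delta_\phi\ge0,\qquad\mu_\phi(\{\Delta_\phi>0\})=0.\tag{6}$$

*Proof.* Let $\bar{\mathcal C}$ be defined like $\mathcal C$, with nonnegative functions. Adding small constants shows that the infimum over $\bar{\mathcal C}$ is also $\mathcal G(y)$. By concavity and $\xi''\ge1$, we have $\phi(0)\le2\int\phi\le4\mathcal P(\phi)$. Helly's theorem and Fatou's lemma then show that every minimizing sequence has a subsequence converging pointwise on $[0,1)$ to a minimizer $\phi\in\bar{\mathcal C}$. The minimizer is unique by strict convexity. If $y_k\to y$, the minimizers for $y_k$ form a minimizing sequence for $y$, which gives the continuity.

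Suppose that $\phi(1)=0$. Pick $s<1$ with $\phi(s)<\xi''(1)^{-1/2}$, and replace $\phi$ on $[s,1]$ by its right tangent at $s$. This raises $\phi$ within a range where $x\mapsto\xi''(q)x+1/x$ is strictly decreasing. By minimality, $\phi$ was already affine on $[s,1]$. But then $\int1/\phi=\infty$. Hence $\phi\in\mathcal C$.

We are minimizing a convex functional on a convex cone. So $\phi\in\mathcal C$ is optimal if and only if the linear form
$$L(\psi)=y\psi(0)+\int_0^1(\xi''-\phi^{-2})\psi$$
is nonnegative on $\bar{\mathcal C}$ and vanishes at $\phi$. Every $\psi\in\bar{\mathcal C}$ can be written as $\psi(1)+\int k_s\,\mu_\psi(ds)$, where $k_s(q)=1-\max(q,s)$ belongs to $\bar{\mathcal C}$. Moreover $L(k_s)=(1-s)L(1)+\Delta_\phi(s)$. As $\phi(1)>0$, optimality amounts to $L(1)=0$, $\Delta_\phi\ge0$ and $\int\Delta_\phi\,d\mu_\phi=0$. ∎

**Lemma 8.** *Let $T=\theta_c^2$. Then $1\le T\le V$ and*
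$$\xi(1)\le T\Lambda(V/T).\tag{7}$$
*Moreover, one of the following holds.*

*(a) On some interval $[0,r_0]$ with $r_0>0$, we have $\Delta_{\phi_0}=0$ and $\phi_0=(\xi'')^{-1/2}$. In particular $T=1$.*

*(b) For some $r\in(0,1]$, the number $z=\xi'(r)/r$ satisfies $z\ge T$ and $\xi(r)/r^2=T\Lambda(z/T)$.*

*Proof.* Write $\phi=\phi_0$ and $\Delta=\Delta_\phi$. By (6), $\Delta'(0)=0$, and $\Delta'$ vanishes at every zero of $\Delta$.

We first show that $\Delta(0)=0$. Otherwise, let $r$ be the first zero of $\Delta$. By (6), $\phi$ is constant on $[0,r]$, so $\Delta'$ is concave there. As $\Delta'$ vanishes at both ends, it is nonnegative on $[0,r]$. This gives $\Delta(0)\le\Delta(r)=0$, a contradiction. Consequently
$$\Delta(s)=\int_0^s(s-q)\phi(q)^{-2}dq-\xi(s),\tag{8}$$
and $T-1=\Delta''(0)\ge0$. Also $T\le\int\phi^{-2}=V$.

For $x\ge1$, the affine function $\ell(q)=\phi(0)\big(1-(1-1/x)q/r\big)$ satisfies
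$$\int_0^r\ell^{-2}=rTx,\qquad\int_0^r(r-q)\ell(q)^{-2}dq=r^2T\Lambda(x).\tag{9}$$
Take $r=1$ and $x=V/T$, so that $\int\ell^{-2}=\int\phi^{-2}$. The function $\phi-\ell$ is concave and vanishes at $0$. It is therefore nonnegative before some $q_*\in[0,1]$ and nonpositive after. Thus
$$\int_0^1(1-q)(\phi^{-2}-\ell^{-2})\,dq=\int_0^1(q_*-q)(\phi^{-2}-\ell^{-2})\,dq\le0.$$
Together with (8) at $s=1$, this is (7).

Now let $(r_1,r_2)$ be a connected component of $\{\Delta>0\}$. By (6), $\phi$ is affine on it. Since $\Delta$ and $\Delta'$ vanish at both ends, $\Delta''$ takes successively a positive, a negative and a positive value. As $\Delta''$ has the sign of $(\xi'')^{-1/2}-\phi$, the function $(\xi'')^{-1/2}$ cannot be concave on $(r_1,r_2)$.

It is concave on some $[0,r_*]$ with $r_*>0$, because $\xi'''(0)=0<\xi^{(4)}(0)$. So a component meeting $[0,r_*]$ must contain $r_*$, and there is at most one such component. If it has the form $(0,r)$, then $\phi$ is affine on $[0,r]$, and the equalities $\Delta'(r)=\Delta(r)=0$ give (b) through (8) and (9). In all other cases $\Delta$ vanishes near $0$, which is (a). ∎

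**Lemma 9.** *Let $H$ be the centered Gaussian process on the unit sphere with covariance $\xi(u^tv)/d$. For every $\vartheta>0$, as $d\to\infty$,*
$$\mathbb E\max_u\Big\{H(u)+\frac\vartheta2(u^tu_0)^2\Big\}\longrightarrow\Psi(\vartheta).$$

*Proof.* Let $\xi_K$ be the Taylor polynomial of $\xi$ of degree $K\ge2$, and define $H_K$ and $\mathcal G_K$ from it. We use [7, Theorem 1 and Equation (8)], which state in our notation that for every $h\in\mathbb R$,
$$\max_u\{H_K(u)+h\,u^tu_0\}\longrightarrow\mathcal G_K(h^2)\quad\text{in }L^1.$$
The pair $(L,\alpha)$ of that paper corresponds to $\phi(q)=L-\int_0^q\alpha$. The direction of the field is irrelevant by rotation invariance.

Let $\delta_K=V-\xi_K'(1)$, which tends to $0$. Realize $H$ as the sum of $H_K$ and an independent remainder. The remainder has variance at most $\delta_K/d$, and its increments have variance at most $\delta_K\|u-v\|_2^2/d$. The Sudakov–Fernique inequality gives $\mathbb E\max|H-H_K|\le3\sqrt{\delta_K}$. Also, the minimizer for $\xi_K$ satisfies $\phi(0)\le4\mathcal G_K$, so that $\mathcal G_K\le\mathcal G\le(1+2\delta_K)\mathcal G_K$.

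It follows that $\max_u\{H(u)+h\,u^tu_0\}\to\mathcal G(h^2)$ in $L^1$. These maxima are $1$-Lipschitz in $h$, so the convergence is uniform on compact sets. For $|x|\le1$ and $h_0\ge\vartheta$, we have
$$\frac{\vartheta x^2}2=\max_{|h|\le h_0}\Big\{hx-\frac{h^2}{2\vartheta}\Big\}.$$
Take $h_0\ge\max(\vartheta,\sqrt{y_\vartheta})$, exchange the two maxima, and apply (4). ∎

**Lemma 10.** *Under (1), $M_n(\vartheta)\to\Psi(\vartheta)$ in probability for every $\vartheta>0$.*

*Proof.* Since $f$ is even, we may replace $X$ by $Z$. Constants $C$ depend only on $R$ and $\vartheta$, and we may assume $\|a\|_2\le1$. Write $S_n=\sum_iY_i$, where the processes $Y_i$ are independent and centered, with $\|Y_i\|_\infty\le C/\sqrt{nd}$. The Efron–Stein inequality gives $\operatorname{Var}M_n(\vartheta)\le C/d$. It remains to compare $\mathbb EM_n(\vartheta)$ with the expectation in Lemma 9.

*Discretization.* As $|f(u^tZ)-f(v^tZ)|\le C|(u-v)^tZ|$, the increments of $S_n$ have sub-Gaussian norm at most $C\|u-v\|_2/\sqrt d$. The same holds for $H$. Let $\mathcal U$ be an $\eta$-net of the sphere with at most $(3/\eta)^d$ points. By Dudley's inequality, restricting either maximum to $\mathcal U$ changes its expectation by at most $C\int_0^\eta\sqrt{\log(3/s)}\,ds$.

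*Smoothing.* For $p\ge1$ and $x\in\mathbb R^{\mathcal U}$, let
$$F(x)=\frac1{pd}\log\sum_{u\in\mathcal U}\exp\Big(pd\Big(x_u+\frac\vartheta2(u^tu_0)^2\Big)\Big).$$
This is within $\log(3/\eta)/p$ of the corresponding maximum. Direct differentiation gives
$$\sum_{u,v}|\partial_{uv}F|\le2pd,\qquad\sum_{u,v,v'}|\partial_{uvv'}F|\le6(pd)^2.$$

*Interpolation.* Let $W_t=\sqrt t\,S_n+\sqrt{1-t}\,H$, with $H$ independent of the data. Then
$$\frac d{dt}\mathbb EF(W_t)=\frac1{2\sqrt t}\sum_i\mathbb E\langle\nabla F(W_t),Y_i\rangle-\frac1{2\sqrt{1-t}}\mathbb E\langle\nabla F(W_t),H\rangle.$$
Apply Gaussian integration by parts to the last term. In the $i$-th term of the sum, expand $\nabla F$ to first order around $W_t-\sqrt t\,Y_i$, which is independent of $Y_i$. The constant term has mean zero. In the linear term, move the Hessian back to $W_t$. Both errors are controlled by the third derivatives, and we obtain
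$$\frac d{dt}\mathbb EF(W_t)=\frac12\mathbb E\big\langle\nabla^2F(W_t),\operatorname{Cov}S_n-\operatorname{Cov}H\big\rangle+O\big(n(pd)^2(nd)^{-3/2}\big).$$
Since $f$ is bounded and Lipschitz, the entries of the two covariance matrices differ by at most $C\|a\|_2/d$. Therefore
$$|\mathbb EF(S_n)-\mathbb EF(H)|\le C\big(p\|a\|_2+p^2\sqrt{d/n}\big)\longrightarrow0.$$
Let finally $p\to\infty$, and then $\eta\to0$. ∎

### 5.3 Further technical lemmas

The next lemma is where the particular form of the entropy enters.

**Lemma 11.** *There is a random variable $c\in(0,1)$ such that, for $q\in[0,1]$,*
$$\xi'(q)=q\,\mathbb E(1-cq^2)^{-3/2},\qquad\xi''(q)=\mathbb E\frac{1+2cq^2}{(1-cq^2)^{5/2}}.$$
*Consequently $\xi^{(4)}(0)>0$, and $\xi(q)/q^2\le J(\xi'(q)/q)$ for $q\in(0,1]$.*

*Proof.* The product formula for $\cosh$ gives
$$4w(t)=\prod_{k\ge1}\Big(1+\frac{t^2}{(2k-1)^2\pi^2}\Big)^{-2}=\mathbb Ee^{-\omega t^2/2},\tag{10}$$
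where $\omega>0$ is a sum of independent Gamma variables and $\mathbb E\omega=1/2$. This is the Pólya–Gamma representation [20]. Thus $-f'$ is a positive mixture of the functions $te^{-st^2/2}$, $s>0$. A Gaussian computation gives
$$\mathbb E\big[NN_qe^{-(sN^2+s'N_q^2)/2}\big]=q\big((1+s)(1+s')-ss'q^2\big)^{-3/2}.$$
So $\xi'(q)/q$ is a positive mixture of the functions $(1-cq^2)^{-3/2}$, with $c=ss'/((1+s)(1+s'))$. The total mass is $\xi''(0)=1$. This proves both formulas, and $\xi^{(4)}(0)=9\,\mathbb Ec>0$.

Let $v=(1-cq^2)^{-1/2}$. Then $\xi'(q)/q=\mathbb Ev^3$ and, by integration, $\xi(q)/q^2=\mathbb E[v^2/(1+v)]=\mathbb EJ(v^3)$. The derivative $J'(v^3)=(v+2)/(3v(v+1)^2)$ is decreasing in $v$. So $J$ is concave, and Jensen's inequality concludes. ∎

**Lemma 12.** *The function $\Lambda(z)/z$ is decreasing, and $\Lambda>J$ on $(1,64]$.*

*Proof.* The first claim follows from
$$\frac{\Lambda(z)}z=(1-b)\sum_{k\ge0}\frac{b^k}{k+2}=\frac12-\sum_{k\ge1}\frac{b^k}{(k+1)(k+2)}.$$
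For the second, put $x=z^{-1/3}\in[1/4,1)$. Then $b^2(\Lambda-J)$ equals
$$h(x)=-3\log x-(1-x^3)-\frac{(1-x^3)^2}{x(1+x)},$$
and
$$h'(x)=\frac{(1-x^3)(1-x)(1-6x^2-4x^3)}{x^2(1+x)^2}.$$
So $h$ first increases and then decreases strictly to $h(1)=0$. As $h(1/4)=6\log2-\frac{63}{64}-\frac{3969}{1280}>0.07$, it is positive on $[1/4,1)$. ∎

**Lemma 13.** *Let $B=\sqrt{2\pi}(\pi^2-6)/(2\pi^4)=0.0497\ldots$ Then $V\le(1+R^2/2)^3$,*
$$BR^3\Big(1-\frac7{R^2}\Big)\le V\le BR^3e^{14/R^2},\qquad\xi(1)\ge AR\Big(1-\frac5{2R^2}\Big)-1,$$
*and $\xi(1)\sim AR$ as $R\to\infty$.*

*Proof.* The first bound follows from (2) and $e^{-t^2/4}\le4w(t)\le1$. For the others we use the following integrals over $\mathbb R$:
$$\int\rho=\int t^2w=\frac{\pi^2}3,\qquad3\int t^2\rho=\int t^4w=\frac{7\pi^4}{15},\qquad\int t^2w^2=\frac{\pi^2-6}{18}.$$
The substitution $p=e^t/(1+e^t)$ also gives
$$\int\rho^2=2\int_0^1\frac{p\log^2p}{1-p}\,dp+2\int_0^1\log p\,\log(1-p)\,dp=4\zeta(3)-\frac{\pi^2}3,$$
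so that $A=\sqrt{2\pi}\int\rho^2/(\int\rho)^2$.

By (2),
$$V=\sqrt{2\pi}\,R^3\,\frac{\int t^2w^2e^{-t^2/2R^2}}{\big(\int t^2w\,e^{-t^2/2R^2}\big)^2}.$$
The probability densities proportional to $t^2w$ and to $\rho$ have second moments $7\pi^2/5<14$ and $7\pi^2/15<5$. Those proportional to $t^2w^2$ and to $\rho^2$ have smaller second moments, since $w$ and $\rho$ decrease in $|t|$. Jensen's inequality in the denominator gives the upper bound on $V$. The inequality $e^{-x}\ge1-x$ in the numerator gives the lower bound.

Next, $0<\kappa=\mathbb E[(1-N^2)f(N)]\le\mathbb Ef(N)$. Hence
$$\xi(1)+1\ge\frac{\mathbb Ef(N)^2}{(\mathbb Ef(N))^2}\ge\sqrt{2\pi}\,R\,\frac{\int\rho^2e^{-t^2/2R^2}}{(\int\rho)^2}\ge AR\Big(1-\frac5{2R^2}\Big).$$
Finally, dominated convergence gives $\sqrt{2\pi}R\kappa\to\int\rho$ and $\sqrt{2\pi}R\operatorname{Var}f(N)\to\int\rho^2$. ∎

**Lemma 14.** *If $R\le1.3$, then $(\xi'')^{-1/2}$ is concave on $[0,1]$.*

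*Proof.* By Lemma 11, $\xi''(q)=g(q^2)$, where $g(x)=\mathbb Eg_0(cx)$ and $g_0(x)=(1+2x)(1-x)^{-5/2}$. We have
$$g_0g_0''-\tfrac{25}{27}(g_0')^2=\big(20x+\tfrac{20}3x^2\big)(1-x)^{-7}\ge0,$$
so $gg''\ge\frac{25}{27}(g')^2$ by the Cauchy–Schwarz inequality. The concavity to be proved reads $3x(g')^2\le gg'+2xgg''$. It therefore holds if $xg'/g\le27/31$ on $[0,1]$. This ratio is nondecreasing, because $g$ has nonnegative coefficients. It thus suffices to show that
$$Q:=\frac{\xi'''(1)}{\xi''(1)}=R^2\,\frac{\mathbb E\alpha'(RN)^2}{\mathbb E\alpha(RN)^2}\le\frac{54}{31}.$$

*Case 1: $R^2\le1/2$.* By (10), $\alpha'(t)=\frac t4\mathbb E[\omega(3-\omega t^2)e^{-\omega t^2/2}]$. Hence $|\alpha'(t)|\le3|t|/8$ and $-\alpha(t)\ge1/4-3t^2/16$. This gives
$$Q\le\Big(\frac{3R^2/8}{1/4-3R^2/16}\Big)^2\le\frac{36}{25}.$$

*Case 2: $1/2\le R^2\le1.69$.* Since $1.69<54/31$, it is enough to prove that $I=\int D(t)e^{-t^2/2R^2}dt$ is positive, where $D=\alpha^2-(\alpha')^2$. With $\tau=\tanh(t/2)$,
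$$\alpha=w\,(t\tau-1),\qquad\alpha'=w\,\big(\tfrac t2(1-3\tau^2)+2\tau\big).$$
For $t\ge5/2$ we have $\tau\ge0.8$. Then both
$$\frac{\alpha+\alpha'}w=\tfrac t2(1-\tau)(1+3\tau)+2\tau-1\quad\text{and}\quad\frac{\alpha-\alpha'}w=\tfrac t2(3\tau-1)(1+\tau)-1-2\tau$$
are positive, so $D(t)>0$. Direct evaluation gives the following lower bounds $D_k\le D(k/2)$.

| $k$ | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| $D_k$ | 0.0625 | 0.0158 | −0.0360 | −0.0275 | −0.0038 |

Let $\Sigma(R)=D_0+2\sum_{k=1}^4D_ke^{-k^2/8R^2}$. Then $\Sigma(1.3)>0.007$, and the signs in the table show that $e^{1/8R^2}\Sigma(R)$ decreases with $R$. So $\Sigma(R)>0.005$ in the present range. The trapezoidal sum $I'=\frac12\sum_{k\in\mathbb Z}D(k/2)e^{-k^2/8R^2}$ therefore exceeds $0.0025$.

To compare $I$ with $I'$ we use [22, Theorem 5.1]. Suppose that a function is analytic in the strip $|\operatorname{Im}z|<s$, tends to zero uniformly at infinity there, and has $L^1$ norm at most $M$ on each horizontal line. Then the trapezoidal rule with step $h$ has error at most $2M/(e^{2\pi s/h}-1)$.

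On the strip with $s=\pi/2$, we have $|\tau|\le1$ and $|w(z)|\le1/(2\cosh\operatorname{Re}z)$. Hence $|\alpha|\le2$, $|\alpha'|\le4$ and $|D|\le20$. We may take $M=20\,e^{\pi^2/4}\cdot1.3\sqrt{2\pi}<800$. With $h=1/2$, this gives $|I-I'|\le1600/(e^{2\pi^2}-1)<10^{-5}$, so $I>0$. ∎
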